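# Noise Thresholds for Datamining in Few Rounds of Single-Attribute Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Nissim showed that noisy counts of single attributes reveal the joint statistics of two attributes, and asked about three. We ask the opposite question: how much perturbation must an administrator use to *prevent* such datamining? Consider $n$ rows and $T\le n$ single-attribute queries, asked in a constant number (at least three) of adaptive rounds. One administrator sees all the columns and may perturb in any way. Up to polylogarithmic factors, the threshold is $\sqrt n$ for two attributes, $(nT)^{1/4}$ for three (when $T\ge\sqrt n$), and $\sqrt T$ for any fixed number from four on. Thus three-way statistics leak at noise levels polynomially above the reconstruction threshold, while four-way statistics need not. The main tool is a database algorithm for independent rows from a known distribution, whose answers to adaptive queries can be simulated exactly from means and covariances.

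**Keywords:** Data Privacy, Statistical Databases, Data Mining, Gaussian Coupling.

## 1 Introduction

Dwork and Nissim [7] estimate the correlation of two attributes without ever querying them together. They find a set of rows that is heavy for the first attribute, and count the second attribute on it. The test is indifferent to how the noise is produced, as long as its magnitude is $o(\sqrt n)$. So an administrator who gives useful counts of single attributes cannot withhold their pairwise statistics. We investigate what else he cannot withhold.

**Methodology.** We call a statistic *learnable* at a given perturbation if a single analyst estimates it against every database algorithm within that perturbation. We call it *hidden* if some such algorithm makes a population in which a property always holds indistinguishable from one in which it never holds. Both notions concern the population, rather than the privacy of an individual.

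**Adaptivity.** A natural way to hide is to move the answers to a nearby Gaussian vector, whose law depends only on second moments. The difficulty is that the analyst chooses queries after seeing answers. If the posterior means of the rows differ from their Gaussian values, he can ask for the rows where the difference is positive, and many tiny discrepancies add up. Our algorithm therefore matches the posterior means as well as the law of the answers.

### 1.1 Our Results

In the following, the number of attributes is constant and $T\le n$.

1. **Three attributes can be mined.** Three rounds of single-attribute queries give the statistics of every 3-ary Boolean function, for every database and any perturbation up to $\min\{T^{3/4},(nT)^{1/4}\}/\mathrm{polylog}(n)$ (Theorem 2). This covers the perturbation $\tilde O(\sqrt T)$ of [7] for $T=n^c$, $0<c<1$, and answers the first open problem there.
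2. **Perturbation $(nT)^{1/4}$ stops this.** Suppose the rows are independent samples from a fixed distribution known to the administrator. Against $r$ rounds, perturbation $(nT)^{1/4}(\log n)^{O(r)}$ makes the view depend only on the two-way marginals (Theorem 1). If each query involves $\ell$ attributes, the view depends only on the $2\ell$-way marginals, which are the statistics recovered in [7, Section 6].
3. **Four attributes can be hidden at $\sqrt T$.** If the third central moments vanish, the same simulation needs only perturbation $\sqrt T(\log n)^{O(r)}$. In particular, the parity of four attributes can be hidden.

For constant $r\ge3$ we obtain these thresholds, up to polylogarithmic factors (Theorem 3).

| Attributes in the statistic | Learnable below | Can be hidden above |
|---|---|---|
| 2 | $\sqrt n$ [7] | $\sqrt n$ (trivial) |
| 3 | $\min\{T^{3/4},(nT)^{1/4}\}$ (new) | $(nT)^{1/4}$ (new) |
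| 4 or more | $\sqrt T$ [6,8] | $\sqrt T$ (new) |

The middle line is tight for $T\ge\sqrt n$. The hiding results need an administrator who sees all the columns. We make no claim about his running time, or that his algorithm is differentially private.

### 1.2 Related Work

For three or more attributes and arbitrary noise, the best earlier method we know is to reconstruct a sample of rows by the attacks of Dinur and Nissim [6] or Dwork and Yekhanin [8]. This requires perturbation $o(\sqrt T)$.

If the noise is independent and unbiased, one can instead multiply unbiased estimates of the columns; see Amorino and Gloter [2]. That work, and the work on two-party privacy [3,11,15], studies the accuracy of a mechanism designed to help the analyst. Properties of a population are treated as secrets in [12,18], which propose definitions and mechanisms but do not study these thresholds.

Gaussian couplings of sums go back to Komlós, Major and Tusnády [14] and earlier. High-dimensional versions appear in [4,10]. The closest to ours is that of Eldan, Mikulincer and Zhai [10], who couple a sum of $n$ i.i.d. vectors of norm $\sqrt T$ with root-mean-square error $\tilde O(\sqrt T)$ per coordinate. In these results the sums to be approximated are not chosen in response to the coupled values. Theorem 2 shows that such a choice can force a larger error.

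We borrow several ideas. The posterior of one row follows Eldan's stochastic localization [9], in the controlled form of [10]. Treating rows one at a time by Gaussian conditioning resembles Klein's sampler [13]. The determinant count in Lemma 3 is the usual one for online leverage scores [5]. Our analyst combines sign sketches [1] with the cancellation behind doubly robust estimators [16].

## 2 Preliminaries

**Notation.** Throughout, $n$ is sufficiently large, $H=\lceil\log_2n\rceil$, and $\mathsf{neg}(n)=n^{-\omega(1)}$. We write $\preceq$ for the positive semidefinite order, $v^{\otimes2}=vv^\top$, and $A[\theta]=\operatorname{tr}(\theta^\top A\theta)$.

### 2.1 The Database Model

A database has rows $d_1,\dots,d_n\in\{0,1\}^k$, with $k$ constant. A query $(q,g)$ has exact answer $\sum_{i\in q}g(d_i)$, where $q\subseteq[n]$ and $g$ is Boolean. We identify $q$ with its indicator vector. The query is *$\ell$-ary* if $g$ depends on at most $\ell$ attributes.

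An *$(r,T)$-analyst* asks at most $T$ queries in $r$ batches. He chooses each batch using private coins and the earlier answers. His *view* consists of his coins and the answers.

A database algorithm gives real answers, which may depend on the whole database and on all queries so far. It is *within perturbation $\mathcal E$* if every answer is within $\mathcal E$ of the exact one, except with probability $\mathsf{neg}(n)$.

### 2.2 Probability Tools

**Proposition 1** (matrix Bernstein inequality [17]). *Let $Y_i\succeq0$ be independent random $T\times T$ matrices and let $M\succ0$. Suppose $\sum\mathbf EY_i\preceq M$ and $Y_i\preceq\varepsilon M$. Then $-M/2\preceq\sum(Y_i-\mathbf EY_i)\preceq M/2$, except with probability $2Te^{-1/(10\varepsilon)}$.*

A continuous martingale started at zero reaches absolute value $H\sqrt V$, before its quadratic variation exceeds $V$, with probability at most $2e^{-H^2/2}$.

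For $\Omega,\mathcal N\succ0$ we also use the identity

$$(\Omega^{-1}+Q^\top\mathcal N^{-1}Q)^{-1}[\theta]=\min_y\big(\Omega[\theta-Q^\top y]+\mathcal N[y]\big).\tag{1}$$

## 3 Hiding Definition

**Definition 1.** *A database algorithm* hides *$f:\{0,1\}^k\to\{0,1\}$ from a class of analysts if there are row distributions $\mathcal D_0,\mathcal D_1$, with $f=b$ almost surely under $\mathcal D_b$, such that each analyst's views on $\mathcal D_0^n$ and $\mathcal D_1^n$ have statistical distance $\mathsf{neg}(n)$.*

We obtain hiding from exact simulation. Let $\mathcal V$ be the linear span of the functions of at most $\ell$ attributes. Call $\mathcal D$ *unskewed* if $\mathbf E_{\mathcal D}[f_1f_2f_3]=0$ for all $f_1,f_2,f_3\in\mathcal V$ of mean zero. For $\ell=1$ this holds whenever every three attributes are jointly uniform.

**Theorem 1.** *Fix $k,\ell$ and a row distribution $\mathcal D$. Let $\gamma=1/2$, or let $\gamma=1$ and assume $\mathcal D$ is unskewed. For $T\le n$ and $1\le r\le H$ there is a database algorithm, depending on $\mathcal D$, with the following properties for $d\sim\mathcal D^n$ and every $(r,T)$-analyst asking $\ell$-ary queries.*

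1. *The view has exactly the law produced by a simulator that knows only $n,T,r,\gamma$ and the $2\ell$-way marginals of $\mathcal D$.*
2. *With probability $1-\mathsf{neg}(n)$, over the database and all coins, every error is at most $\sqrt{T^\gamma n^{1-\gamma}}\,H^{O(r)}$.*

## 4 Hiding the Statistics of Many Attributes

This section proves Theorem 1. Let $\phi=(\phi_1,\dots,\phi_\nu)$ be an orthonormal basis, in $L^2(\mathcal D)$, of the mean-zero functions in $\mathcal V$. Each query function is almost surely $g=\mathbf Eg+\langle c_g,\phi\rangle$, with $|c_g|\le1$. The basis, $\mathbf Eg$ and $c_g$ can all be chosen from the $2\ell$-way marginals.

Let $X$ be the matrix with rows $X_i=\phi(d_i)$. These have mean zero, covariance $I$, and norm at most a constant $\beta$. If $\gamma=1$, their third moments vanish. We divide each round into $H$ stages and put $R=rH$.

### 4.1 Tracking

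In stage $t=1,\dots,R$, a *player* announces a matrix $A_t$, possibly with auxiliary data, subject to $I=A_0\succeq A_1\succeq\cdots\succeq0$. He then receives a matrix $M_t$ of the same shape as $X$, where $M_0=0$. Let $\mathcal F_t$ be generated by his coins, which are independent of $X$, and by $M_1,\dots,M_t$.

An algorithm holding $X$ *tracks $X$ along $(A_t)$* if the following hold against every player, with $c=2\beta^2+1$.

- **(a)** Given $\mathcal F_{t-1}$, the columns of $M_t-M_{t-1}$ are independent $N(0,A_{t-1}-A_t)$ vectors.
- **(b)** There are random matrices $Z_t$, equal to $X-M_t$ outside a *failure event*, such that $\mathbf E[e^{\langle\theta,Z_t\rangle}\mid\mathcal F_t]\le e^{cA_t[\theta]}$ for all $\theta$.

The failure event plays no role in (a).

**Lemma 1.** *Suppose the player announces two such sequences, with $A_t\succeq A'_t$ for all $t$. If $X$ can be tracked along $(A'_t)$, it can be tracked along $(A_t)$ with no larger failure probability.*

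*Proof.* Let $M'_t$ be the given output. We maintain that $G_t=M'_t-M_t$ has independent $N(0,A_t-A'_t)$ columns given $\mathcal F_t$.

Given $\mathcal F_{t-1}$, the matrix $G_{t-1}+M'_t-M'_{t-1}$ has independent Gaussian columns of covariance $A_{t-1}-A'_t$. Split it into independent Gaussian parts of covariances $A_{t-1}-A_t$ and $A_t-A'_t$, by sampling the parts conditionally on their sum. These are $M_t-M_{t-1}$ and $G_t$.

For (b), take $Z_t=Z'_t+G_t$ and condition first on the view of the inner player, which includes $G_t$. ∎

The next lemma adds one row. Separate the first coordinate of $A_t$ by writing

$$A_t=\pi_t\binom1{\lambda_t}^{\otimes2}+\begin{pmatrix}0&0\\0&\hat A_t\end{pmatrix},\qquad\eta_t=\lambda_t-\lambda_{t-1}.$$

**Lemma 2.** *Suppose the player also announces nondecreasing numbers $\kappa_t$ with*

$$\max\{1/n,\ H^3(1-\pi_t)^\gamma\}\le\kappa_t\le1/(4R).\tag{2}$$

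*Put $\Xi_t=\sum_{s\le t}\kappa_s\eta_s^{\otimes2}$. Suppose the rows after the first can be tracked along an announced sequence $A^*_t\preceq\hat A_t-5R^2\Xi_t$. Then all the rows can be tracked along $(A_t)$, and the failure probability grows by $\mathsf{neg}(n)$.*

*Proof.* By Lemma 1, the later rows can be tracked along
$$A'_t=\hat A_t-5R\sum_{s\le t}\Xi_s.$$
We specify a joint law for the desired output $M_t$ and an output $M'_t$ of this inner algorithm.

*The desired increment.* Put $u_t=1-\pi_t$. In stage $t$ let
$$\sigma=u_t-u_{t-1},\qquad a=\lambda_{t-1}-\pi_t\eta_t/\sigma.$$
If $\sigma=0$, then $\eta_t=0$ and we omit all terms involving $1/\sigma$. We identify a column vector such as $a$ with the map $w\mapsto aw^\top$ on $\mathbb R^\nu$.

Let $m_u$ be a standard Brownian motion in $\mathbb R^\nu$. By Gaussian regression, the increment required in (a) has first row $w=m_{u_t}-m_{u_{t-1}}$ and later rows $aw^\top+Y$. Here $Y$ is an independent Gaussian matrix with column covariance

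$$\hat A_{t-1}-\hat A_t-\frac{\pi_{t-1}\pi_t}{\sigma}\eta_t^{\otimes2}.\tag{3}$$

*The posterior of the first row.* Let $p_0$ be the law of $X_1$, and solve
$$dp_u(x)=p_u(x)\langle C_u^{-1}(x-\bar x_u),dm_u\rangle,$$
where $\bar x_u$ and $C_u$ are the mean and covariance of $p_u$. This preserves total mass and gives $\bar x_u=m_u$.

If $\|C_u^{-1}-(1-u)^{-1}I\|$ reaches the current $\kappa_t$, we declare failure and stop $p$ for good. Before that time, $\|C_u^{-1}\|\le2$, because $u\le1/4$.

Given $X_1=x$, weight the law of the stage by $p_{u_t}(x)/p_{u_{t-1}}(x)$. By induction and Bayes' rule, the posterior of $X_1$ given the player's view and the path of $m$ is $p_{u_t}$. Averaging the weights over $p_{u_{t-1}}$ gives 1, which proves (a). By Girsanov's theorem, given $X_1=x$ we have, until failure,
$$dm_u=C_u^{-1}(x-m_u)\,du+dB_u,$$
with $B$ a Brownian motion independent of $Y$.

*Removing the drift.* Define linear maps $\Lambda_u$ by $\Lambda_0=0$ and $\Lambda'_u=(\Lambda_u-a)C_u^{-1}$. Then

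$$a\,dm_u+d\big(\Lambda_u(x-m_u)\big)=(a-\Lambda_u)\,dB_u.\tag{4}$$

If $C_u$ were $(1-u)I$, the solution in stage $t$ would be $a+f(u)\eta_t$, where
$$f(u)=\frac{\pi_{t-1}\pi_t}{\sigma(1-u)}.$$
This solution moves from $\lambda_{t-1}$ to $\lambda_t$. Over the stage, $\int f\le1$ and $\int f^2=\pi_{t-1}\pi_t/\sigma$.

The deviation $E_u=\Lambda_u-a-f(u)\eta_t$ is continuous across stages and satisfies
$$E'_u=E_uC_u^{-1}+f(u)\eta_t\big(C_u^{-1}-(1-u)^{-1}I\big).$$
By Gronwall's inequality, $E_u=\sum_{s\le t}\eta_sK_s(u)$, with $\nu\times\nu$ matrices satisfying $\|K_s\|\le2\kappa_s$.

Fix a test matrix $\theta'$ on the later rows, and put $y_s=\theta'^\top\eta_s$. Then $|E_u^\top\theta'|\le e$, where $e=2\sum_{s\le t}\kappa_s|y_s|$. Cauchy–Schwarz, (2) and the monotonicity of $\kappa$ give

$$e^2\le\Xi_t[\theta'],\qquad2|y_t|e\le4R\,\Xi_t[\theta'].\tag{5}$$

So the quadratic variation of (4) over the stage, tested on $\theta'$, is at most

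$$\frac{\pi_{t-1}\pi_t}{\sigma}|y_t|^2+5R\,\Xi_t[\theta'].\tag{6}$$

If there is no failure, it is within $10R\,\Xi_t[\theta']$ of (6).

*Joining the inner algorithm.* Let $I_t$ be the integral of the right side of (4) over the stage, stopped at failure. Draw a conditionally independent centered Gaussian $W_t$ whose covariance is (6) minus the quadratic variation of $I_t$. The exponential martingale shows that $I_t+W_t$ has the characteristic function of a centered Gaussian with covariance (6). Set
$$M'_t-M'_{t-1}=Y+I_t+W_t.$$

By (3), given $X_1$ and the whole past of this construction, this increment has independent $N(0,A'_{t-1}-A'_t)$ columns. That is exactly the law supplied by the inner algorithm. We therefore take the increment from the inner algorithm, and sample everything else conditionally on it, on $X_1$ and on the past. This is an online procedure with the joint law just specified.

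*The error.* Put
$$Z_t=\binom0{Z'_t}+\mathbf 1_{\{p\text{ not stopped}\}}\binom{(X_1-m_{u_t})^\top}{\Lambda_{u_t}(X_1-m_{u_t})+\sum_{s\le t}W_s}.$$
By (4), this is $X-M_t$ when neither algorithm fails.

Let $\theta$ have first row $\theta_1$ and later rows $\theta'$. Integrate out $Z'_t$, then the $W_s$, which the player never sees, and then $X_1\sim p_{u_t}$. Hoeffding's lemma and (5) bound the logarithm of the expectation in (b) by
$$cA'_t[\theta']+5R\sum_{s\le t}\Xi_s[\theta']+\beta^2\big(|\theta_1+\theta'^\top\lambda_t|^2+\Xi_t[\theta']\big).$$
This is at most $cA_t[\theta]$, since $\pi_t\ge1/2$.

*Failure.* By Itô's formula, $C_u-(1-u)I$ is a martingale until failure. Its diffusion coefficient is the third central moment tensor of $p_u$, contracted with $C_u^{-1}$. This coefficient is bounded. Hence the martingale is $O(H\sqrt U)$ on $[0,U]$, except with negligible probability.

If $\gamma=1$, the first and third raw moments of $p_u$ are martingales starting at zero, with bounded coefficients. The third central moments are then $O(H\sqrt U)$, and the bound improves to $O(H^2U)$.

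A union bound over dyadic $U\in[n^{-3},1]$ gives
$$\|C_u-(1-u)I\|=O\big(H^2\max\{u,n^{-3}\}^\gamma\big).$$
By (2), the stopping level is not reached. ∎

### 4.2 Splitting the Rows

The cost $\kappa_t$ is larger for rows about which more has been learned. To keep that cost from spreading to other rows, we split the queries over a partition that is refined gradually.

Put $\varepsilon=H^{-40}$, $\rho=T/\varepsilon$ and $N=\rho H^r$. For a matrix $Q$ whose rows are query sets, let $Q_i$ be its $i$th column and $Q_S$ its restriction to the columns in $S$. The *leverage* of $i$ with respect to $S$ is
$$Q_i^\top(\rho I+Q_SQ_S^\top)^{-1}Q_i.$$
It is always at most $\varepsilon$.

**Lemma 3.** *A deterministic rule, using only the batches received so far, produces successively finer partitions $\mathcal P_t$ of $[n]$ and weights $\tau_{t,i}\ge1/n$. Each block $S$ carries a query matrix $Q$ and a number $N_S\ge\rho$, and the following hold.*

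1. *The matrix $J_t=\bigoplus_{S\in\mathcal P_t}Q_S^\top Q_S/N_S$ is nondecreasing in $t$. Also $J_0=0$ and $\sum_SN_S\le N$.*
2. *The weight $\tau_{t,i}$ is nondecreasing in $t$ and constant on blocks of $\mathcal P_{t-1}$. It bounds the leverage of $i$ with respect to its block in $\mathcal P_t$, for that block's queries.*
3. *At the end of each round, every block carries all queries so far, and $\sum_i\tau_{t,i}\le TH^{O(r)}$.*

*Proof.* Start with one block, no queries, weight $1/n$ and $N_{[n]}=N$. When a batch arrives, treat each block $S$, of weight $\tau$, as follows.

For those $m\ge1$ with $2^m\tau\le\varepsilon$, choose nested sets $U_m\subseteq S$ with $|U_m|\le4H2^{-m}|S|$ and, for the old queries,
$$\rho I+Q_{U_m}Q_{U_m}^\top\succeq2^{-m-1}(\rho I+Q_SQ_S^\top).\tag{7}$$
Nested random samples of rates $2^{-m}$ work with positive probability, by Markov's inequality and Proposition 1. For larger $m$, let $U_m=\emptyset$.

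Put $S_0=S$. In stage $m$ of the round, start from $S_{m-1}\setminus U_m$. Repeatedly remove a row whose leverage in the current set, for the old and new queries together, exceeds $2^{m+1}\tau$. Call the remaining set $B_m$, and put $S_m=S_{m-1}\setminus B_m$.

The block $B_m$ carries all queries and the number $N_S/H$. The block $S_m$ carries the old queries and the number $N_S(H-m)/H$. Both get weight $2^{m+1}\tau$. Since $2^H\tau\ge1$, we have $S_H=\emptyset$.

Item 1 follows from $(a+b)^2/(N_1+N_2)\le a^2/N_1+b^2/N_2$. Item 2 holds on $B_m$ by construction. On $S_m$ it follows from (7), or from the bound $\varepsilon$ when $2^m\tau>\varepsilon$.

Each removal lowers the log-determinant of the current matrix $\rho I+\sum Q_i^{\otimes2}$ by at least $2^{m+1}\tau$. The total available is at most $T\ln(1+n)$. Hence
$$|S_m|\le4H2^{-m}|S|+\frac{T\ln(1+n)}{2^{m+1}\tau}.$$
The final weight of the rows of $S$ is therefore at most
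$$\sum_m2^{m+1}\tau|S_{m-1}|=O\big(H^2(\tau|S|+T)\big).$$
There are at most $H^r$ blocks, so item 3 follows by induction on the rounds. ∎

### 4.3 The Covariances

Give the rows independent secret labels $h_i\in\{0,\dots,H\}$, with $\Pr[h_i\ge a]=2^{-a}$. Renumber the rows by increasing label. Define

$$\omega_i=\frac1{1+h_i/H},\qquad\kappa_{t,i}=8H^3\min\{2^{h_i}\tau_{t,i},\varepsilon\}^\gamma,$$
$$\delta_{t,i}=40R^3\kappa_{t,i},\qquad\Delta_{t,i}=\sum_{s\le t}\delta_{s,i}.$$

Since $R\le H^2$, we have $\Delta_{t,i}\le1/(8H)$. Let $\bar\Delta_{t,i}$ be the average of $\Delta_{t,i}$ over the label, with the weights held fixed. Then $\bar\Delta_{t,i}\le H^{O(1)}\tau_{t,i}^\gamma$. By concavity,

$$\sum_i\bar\Delta_{t,i}\le T^\gamma n^{1-\gamma}H^{O(r)}.\tag{8}$$

Call the labels *good* for a round if the following hold.

- **(G1)** At each stage $t$, the leverage of each $i$ with respect to the higher-labelled rows of its block is at most $4\min\{2^{h_i}\tau_{t,i},\varepsilon\}$.
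- **(G2)** At the last stage, $Q\operatorname{diag}(\Delta_t)Q^\top\preceq\frac32\big(Q\operatorname{diag}(\bar\Delta_t)Q^\top+\rho I\big)$, where $Q$ contains all queries so far.

For fixed queries, the labels are good with probability $1-\mathsf{neg}(n)$. For (G1), the rows with label at least $a$ form a sample of rate $2^{-a}$. Argue as in (7) when $2^a\tau\le\varepsilon$, and use the bound $\varepsilon$ otherwise. For (G2), apply Proposition 1, noting that $\Delta_{t,i}Q_i^{\otimes2}\preceq\varepsilon\rho I$.

Let $\Omega=\operatorname{diag}(\omega)$, and take the triangular decomposition
$$(\Omega^{-1}+J_t)^{-1}=\sum_i\omega_iP_{t,i},\qquad P_{t,i}=\zeta_{t,i}(e_i+l_{t,i})^{\otimes2},$$
where $l_{t,i}$ is supported after $i$. It is also supported in the block of $i$.

The sum over $i\ge j$ is the inverse of the trailing principal submatrix of $\Omega^{-1}+J_t$. Such suffix sums are therefore nonincreasing in $t$, and bounded by the corresponding part of $\Omega$. On the coordinates from $j$ on, define

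$$A_t^{(j)}=\sum_{i\ge j}\Big((1-\Delta_{t,i})P_{t,i}+\sum_{s=0}^{t-1}\delta_{s+1,i}P_{s,i}\Big).$$

Thus each row keeps a small share of each of its earlier terms. These shares pay for $\Xi_t$.

**Lemma 4.** *As long as the labels are good, $X$ can be tracked along $(A_t^{(1)})$ with negligible failure probability.*

*Proof.* We apply Lemma 2 for $j=n,n-1,\dots,1$, checking three conditions.

*Monotonicity.* Clearly $A_0^{(j)}=I$, and
$$A^{(j)}_{t-1}-A^{(j)}_t=\sum_{i\ge j}\frac{1-\Delta_{t,i}}{\omega_i}\cdot\omega_i(P_{t-1,i}-P_{t,i}).$$
On a block of $\mathcal P_{t-1}$, the coefficient is a function of the label:
$$g(h)=(1-\Delta_t(h))(1+h/H).$$
Because $\Delta_t\le1/(8H)$, we have $g(h)-g(h-1)\ge1/(2H)$. Summation by parts now writes the difference as a nonnegative combination of decreases of suffix sums. So it is positive semidefinite.

*Condition (2).* Drop the row index $j$. Put $w_{t,s}=\delta_{s+1}\zeta_s$ for $s<t$, and $w_{t,t}=(1-\Delta_t)\zeta_t$. Then
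$$\pi_t=\sum_sw_{t,s}\ge\zeta_t,\qquad\lambda_t=\frac1{\pi_t}\sum_sw_{t,s}l_s.$$
If $S$ is the block of $j$, the matrix inversion lemma gives
$$\frac1{\zeta_t}=1+\omega_jQ_j^\top\Big(N_SI+\sum_{i\in S,\,i>j}\omega_iQ_i^{\otimes2}\Big)^{-1}Q_j.$$
Since $\omega_i\in[\frac12,1]$, (G1) gives $1-\pi_t\le8\min\{2^{h_j}\tau_{t,j},\varepsilon\}$. Now (2) follows from the definition of $\kappa_t$.

*Room for $\Xi_t$.* We have $\hat A_t-A_t^{(j+1)}=V_t$, where
$$V_t=\sum_{s\le t}w_{t,s}(l_s-\lambda_t)^{\otimes2}.$$
For $s\le t'<t$ we have $w_{t',s}\le w_{t,s}/\delta_{t'+1}$. By Jensen's inequality,
$$(\lambda_{t'}-\lambda_t)^{\otimes2}\preceq2V_t/\delta_{t'+1}.$$
As $\delta$ is nondecreasing, $\eta_s^{\otimes2}\preceq8V_t/\delta_s$ for all $s\le t$. Therefore $5R^2\Xi_t\preceq V_t$. ∎

These covariances depend on the labels, which must remain independent of the queries. We dominate them by covariances that do not depend on the labels.

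**Lemma 5.** *Suppose stage $t$ ends a round with good labels, and put $\mathcal N=3Q\operatorname{diag}(\bar\Delta_t)Q^\top+7NI$. Then $A_t^{(1)}\preceq(I+Q^\top\mathcal N^{-1}Q)^{-1}$.*

*Proof.* Along each block of $\mathcal P_s$, the ratio $\delta_{s+1,i}/\omega_i$ is nondecreasing. Summation by parts gives $\sum_i\delta_{s+1,i}P_{s,i}\preceq\operatorname{diag}(\delta_{s+1})$. Hence
$$A_t^{(1)}\preceq\sum_i(1-\Delta_{t,i})P_{t,i}+\operatorname{diag}(\Delta_t).\tag{9}$$

Fix $S\in\mathcal P_t$. Let $\Omega_a$ be $\Omega$ restricted to the rows of $S$ with label at least $a$. Put $b_0=1$ and $b_a=1/H$ for $a\ge1$. With $g$ as in Lemma 4, put $b'_0=g(0)$ and $b'_a=g(a)-g(a-1)$. Then $b_a/2\le b'_a\le b_a$, and on $S$,
$$\sum_ab_a\Omega_a=I,\qquad\sum_a(b_a-b'_a)\Omega_a=\operatorname{diag}(\Delta_t).$$

On $S$, the first sum in (9) is the combination, with coefficients $b'_a$, of the suffix sums over labels at least $a$. Fix vectors $\theta,y$, and put $z=Q^\top y$ and $\xi_a=b_a/b'_a\in[1,2]$. Apply (1) to the $a$th suffix with the vector $\xi_ay$. The contribution of $S$ to (9), evaluated at $\theta$, is at most

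$$\sum_a\Big(b'_a\Omega_a[\theta-\xi_az]+b'_a\xi_a^2N_S|y|^2+(b_a-b'_a)\Omega_a[\theta]\Big)$$
$$=\sum_a\Big(b_a\Omega_a[\theta-z]+\xi_a(b_a-b'_a)\Omega_a[z]+b_a\xi_aN_S|y|^2\Big).$$

Summing over the blocks and using (G2),
$$A_t^{(1)}[\theta]\le|\theta-z|^2+2\operatorname{diag}(\Delta_t)[z]+4N|y|^2\le|\theta-Q^\top y|^2+\mathcal N[y].$$
Minimize over $y$, using (1). ∎

### 4.4 The Database Algorithm

Let $Q^{(a)}$ and $\mathcal N^{(a)}$ be the matrices of Lemma 5 for round $a$. Put
$$A_t^{\rm pub}=\Big(I+\frac1r\sum_{a\,:\,aH\le t}Q^{(a)\top}(\mathcal N^{(a)})^{-1}Q^{(a)}\Big)^{-1}.$$
In the original numbering of the rows, this matrix depends only on the queries. Lemma 5 and the monotonicity of $(A_t^{(1)})^{-1}$ give $A_t^{(1)}\preceq A_t^{\rm pub}$.

> **Database Algorithm $\mathcal A$**
>
> Draw the labels once. On each batch:
>
> 1. Compute the $H$ stages of Lemma 3.
> 2. If the labels have been good in all rounds so far, including this one, track $X$ along $(A_t^{\rm pub})$ by Lemmas 4 and 1. Otherwise extend $M_t$ by fresh Gaussian increments with column covariances $A_{t-1}^{\rm pub}-A_t^{\rm pub}$.
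> 3. After the last stage $t$, answer $(q,g)$ by $|q|\,\mathbf Eg+q^\top M_tc_g$, where $|q|$ is the size of the set.

*Proof of Theorem 1.* Whatever the labels, each increment of $M_t$ has the stated Gaussian law given the past view. The simulator simply draws these increments. This proves item 1.

It also shows that the view is independent of the labels. So the labels are good in all rounds with probability $1-\mathsf{neg}(n)$, even though the queries are adaptive.

If $q$ is the $i$th row of $Q^{(a)}$, then (1) and (8) give, at the end of round $a$,
$$A_t^{\rm pub}[q]\le r\,\mathcal N^{(a)}_{ii}\le T^\gamma n^{1-\gamma}H^{O(r)}.$$
Apply (b) to multiples of the $\mathcal F_t$-measurable matrix $qc_g^\top$. The error exceeds $H\sqrt{A_t^{\rm pub}[q]}$ with negligible probability. A union bound over the queries proves item 2. ∎

## 5 Datamining on Three Attributes

In this section the database is arbitrary, and its columns may be administered together or separately.

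The analyst first finds weights that are heavy for one attribute. Under these weights, the inner product of the other two attributes shifts in proportion to the three-way correlation. He then measures the shift by an estimator in which the perturbations are multiplied by each other, rather than by the much larger answers.

**Theorem 2.** *Let $H^6\le T\le n$ and $1\le\mathcal E\le\min\{T^{3/4},(nT)^{1/4}\}/H^3$. There is a $(3,T)$-analyst, asking single-attribute queries, with the following guarantee for every database and every algorithm within perturbation $\mathcal E$. With probability at least $9/10$, he estimates the frequencies of all Boolean functions of three given attributes within $O(1/H)$.*

*Proof.* Encode attributes by $\pm1$. By Fourier expansion, it suffices to estimate the mean of a product of three columns with failure probability $1/100$. Shorter products are handled by using constant columns.

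Let $t=\lfloor T/(70H)\rfloor$ and $t\le m\le n$. Choose $m$ rows at random, and let $x,y,z\in\{\pm1\}^m$ be their columns. The mean $\chi=\frac1m\sum x_iy_iz_i$ is within $O(m^{-1/2})$ of the target. Here and below, the constants are chosen so that all exceptional events together have probability at most $1/100$. We write $\circ$ for the entrywise product.

*Weighted queries.* The inner product of a column with a sign vector takes two queries and has error at most $4\mathcal E$. Any $v$ with $\|v\|_\infty\le U$ is entrywise within $U/m$ of some $U\sum_{j=1}^H2^{-j}\sigma_j$, with sign vectors $\sigma_j$. So $2H$ queries give the inner product of $v$ with a column within $5U\mathcal E$.

> **Estimation Procedure $\mathcal T$**
>
> Let $K=C\sqrt H$ for a large constant $C$.
>
> 1. Draw a random $t\times m$ sign matrix $\Gamma$, and obtain $a\approx\Gamma x$. Put $w=\Gamma^\top a/\sqrt{tm}$. Clip its entries to $[-K,K]$ to get $\bar w$.
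> 2. Draw a fresh sign matrix $\Phi$ of the same size. With $\tilde y=\bar w\circ y$, obtain $b\approx\Phi\tilde y$ and $c\approx\Phi z$.
> 3. Obtain $s_1\approx\langle\Phi^\top b,z\rangle$ and $s_2\approx\langle\bar w\circ\Phi^\top c,y\rangle$. Output $(s_1+s_2-\langle b,c\rangle)/(t\sqrt{tm})$.

Seven parallel runs use at most $T$ queries.

*The weights.* Write $a=\Gamma x+e$, and correspondingly $w=w^0+w^1$. For a random sign vector $\sigma$, the product $\langle\sigma,v\rangle\langle\sigma,v'\rangle$ has mean $\langle v,v'\rangle$ and variance at most $2|v|^2|v'|^2$. Also $|e|\le5\mathcal E\sqrt t$ and $|\Gamma(y\circ z)|=O(\sqrt{tm})$. Therefore
$$\frac{\langle w,y\circ z\rangle}{\sqrt{tm}}=\chi+O\Big(\frac1{\sqrt t}+\frac{\mathcal E}{\sqrt m}\Big).$$

Each entry of $\Gamma^\top\Gamma x$ is $tx_i$ plus a sum of $t(m-1)$ independent signs. So $\|w^0\|_\infty\le K/2$. The standard bound $\|\Gamma\|=O(\sqrt m)$ gives $|w^1|=O(\mathcal E)$. Clipping therefore costs
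$$\|w-\bar w\|_1\le2|w^1|^2/K=O(\mathcal E^2).$$

*The cancellation.* Write $b=\Phi\tilde y+e'$ and $c=\Phi z+e''$. Then
$$\langle b,\Phi z\rangle+\langle\Phi\tilde y,c\rangle-\langle b,c\rangle=\langle\Phi\tilde y,\Phi z\rangle-\langle e',e''\rangle.$$
The last term is $O(tK\mathcal E^2)$. Since $\Phi$ is independent of $\tilde y$ and $z$,
$$\langle\Phi\tilde y,\Phi z\rangle=t\langle\bar w,y\circ z\rangle+O(Km\sqrt t).$$

By Hoeffding's inequality, the weight vectors in Step 3 have entries $O(K^2\sqrt{tm}+K\mathcal Et)$. The errors in $s_1$ and $s_2$ are at most $5\mathcal E$ times this bound. For $\mathcal E\le\sqrt m$, the total error is thus

$$O\Big(\frac{\sqrt H\,\mathcal E^2}{\sqrt{tm}}+\frac{H\sqrt m}{t}+\frac{\mathcal E}{\sqrt m}\Big).\tag{10}$$

Take $m=\min\{n,\lfloor t^2/H^4\rfloor\}$. Then $\mathcal E=O((tm)^{1/4}/H)$, and (10) is $O(1/H)$. ∎

When $T=n^c$ and $\mathcal E=\tilde O(\sqrt T)$, the choice $m=\min\{n,\lfloor t^{3/2}\rfloor\}$ in (10) gives the polynomially small error $\tilde O(T^{-1/4}+\sqrt{T/n})$ for every $0<c<1$.

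## 6 The Thresholds

**Theorem 3.** *Fix $k\ge2$ and $r\ge3$, and let $H^6\le T\le n$. If $k=3$, assume also $T\ge\sqrt n$. Put*
$$\mathcal E_2=\sqrt n,\qquad\mathcal E_3=(nT)^{1/4},\qquad\mathcal E_k=\sqrt T\quad(k\ge4).$$
*For $(r,T)$-analysts asking single-attribute queries to a $k$-attribute database:*

1. *One analyst estimates the frequencies of all $k$-ary Boolean functions within $o(1)$, with probability $9/10$, for every database and every algorithm within perturbation $\mathcal E_k/H^3$.*
2. *Some algorithm within perturbation $\mathcal E_kH^{O(r)}$, with access to all columns, hides the parity of the $k$ attributes.*

*Proof.* For $k=3$, item 1 is Theorem 2. The other cases are the known attacks [6,7,8], which we recall.

For $k=2$, apply the same $\lfloor T/4\rfloor$ random sign vectors to both columns, and average the products of the answers. After division by $n$, the error is $O(T^{-1/2}+\mathcal E/\sqrt n)$. The column means follow in the same way, using a constant column.

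For $k\ge4$, sample $m=\Theta(T/k)$ rows, with $m$ a power of two. Query each column with the rows of a Hadamard matrix, invert, and round. At most $16\mathcal E^2$ entries per column are wrong, so the error is $O(\mathcal E^2/T+T^{-1/2})$.

For item 2, let $\mathcal D_b$ be uniform on the rows of parity $b$. If $k=2$, answer each query by its expectation, which is the same for both values of $b$. The queries are then independent of the data, and Hoeffding's inequality bounds the errors by $H\sqrt n$.

If $k\ge3$, the two distributions have the same two-way marginals. If $k\ge4$, both are also unskewed. Read $b$ from the first row, and run the algorithm of Theorem 1 for $\mathcal D_b$, with $\gamma=1/2$ for $k=3$ and $\gamma=1$ otherwise. The two views have identical laws.

Finally, answer exactly if the rows have mixed parities, and replace any answer that violates the error bound by the exact one. The algorithm is now within the stated perturbation on every database. The views on $\mathcal D_b^n$ change with negligible probability. ∎

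## 7 Open Problems

**Unbounded Adaptivity.** Theorem 1 loses only $n^{o(1)}$ when $r=o(\log n/\log\log n)$. The exponential dependence on $r$ comes from Lemma 3. We do not know whether the same thresholds hold when every query may depend on the previous answer.

**Few Queries on Three Attributes.** For $T<\sqrt n$, our bounds $T^{3/4}$ and $(nT)^{1/4}$ do not meet. Replacing exact simulation by approximate simulation may narrow the gap.

**Hiding Together with Individual Privacy.** Is there a single algorithm, within perturbation $\tilde O(\sqrt T)$, that hides the parity of four attributes and also satisfies the privacy definition of [7]?
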